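# When the SPARES Estimator Is Asymptotically Normal: A One-resample Approach

Claude

*Autonomous unpublished manuscript*

**Summary:** Fei, Zhu, Banerjee and Li (2019) introduced SPARES, an average of $B$ least squares fits on resampled data after variable selection. Their main theorem states that it is asymptotically normal with the variance of the true submodel. We give a short proof that rests on a second-moment bound for a single resample. We use their assumptions: sub-Gaussian covariates with bounded covariance spectrum, independent errors with three moments, and a selection error probability of $o(n^{-1-c_2})$. We also require $s_0=o(n)$ nonzero coefficients and $B\to\infty$ with $B=O(n^{1+c_2})$. These two rate restrictions are absent from the published statement, but counterexamples show that it is false if either is dropped. The upper bound on $B$ can be replaced by a moment condition on one fit, or removed by clipping the fits. The same proof covers subvectors of fixed dimension.

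**Key words:** Bagging; High-dimensional inference; Leave-one-out; Sample splitting; Selection consistency.

## 1. Introduction

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be i.i.d. observations from the linear model

$$
y_i=\mathbf x_i^{\mathrm T}\beta^0+\varepsilon_i, \tag{1}
$$

where $\beta^0\in\mathbf R^p$ has support $S_0$ of size $s_0$. When $p>n$, least squares is available only after the model has been reduced. The SPARES procedure of Fei et al. (2019) selects variables on one part of the data, refits on a resample disjoint from that part, and averages over $B$ repetitions. Their Theorem 2 asserts a normal limit for each coordinate as $n,B\to\infty$, and their Theorem 3 extends this to subvectors. They identify the randomness of the selected models as the main obstacle to a proof.

Two lines of work are closest to this problem. The first studies averages over sample splits. Wang et al. (2020) treat a treatment effect in a linear model. Fei and Li (2021) and Vazquez and Nan (2023) treat generalized linear models, and Fava (2025) treats general split-sample estimators. The second line studies resampled least squares in growing dimension. It includes Mammen (1993), on the bootstrap for contrasts, and El Karoui and Purdom (2018), on dimension proportional to $n$.

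The later splitting theorems gain generality in selection but lose it elsewhere. Fei and Li (2021) and Vazquez and Nan (2023) do not require selection consistency. However, they split without replacement, assume bounded covariates, and need $s_0$ of smaller order than $\sqrt n$. SPARES samples with replacement, and its theorem allows much larger models.

In this paper we prove the SPARES limit directly. A fit on the correct model is the resample mean of a fixed list of i.i.d. variables, plus a remainder. The $B$ resample means pool into one mean of $B\lfloor n/2\rfloor$ draws, so their Monte Carlo error is explicit. A rank-one identity shows that each remainder has mean square $O\{(s_0+1)/n^2\}$, and averaging cannot increase this bound. We need no bootstrap limit theorem, Hájek projection or bound that is uniform over submodels. Apart from the classical central limit theorem, the only non-elementary input is the standard lower bound for the smallest singular value of a matrix with independent sub-Gaussian rows.

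The published statement also needs a correction. It permits $s_0$ proportional to $n$ and arbitrarily fast growth of $B$, and we show that it can fail in each case. We prove it for $s_0=o(n)$ and $B=O(n^{1+c_2})$, and show that neither rate can be relaxed under the original assumptions.

Several ideas in the proof are borrowed. Using selection consistency to pass to the true model is due to Fei et al. (2019). That bagging preserves the linear part of a statistic is well known (Bühlmann and Yu, 2002; Friedman and Hall, 2007). Controlling an average over dependent splits through a moment of one split appears, for example, in Fava (2025). Leave-one-out calculations for bootstrap-weighted regression appear in El Karoui and Purdom (2018). Our contribution is to combine these ideas into a short proof for all $s_0=o(n)$, and to locate the limits of the theorem.

Section 2 recalls the estimator. Section 3 states the theorem and the counterexamples, Section 4 treats subvectors, and Section 5 concludes. The proof of the main theorem consists of the first part of Appendix A and the lemma in Appendix B. Appendix C constructs the counterexamples.

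## 2. The Method

Write $[p]=\{1,\dots,p\}$ and $m=\lfloor n/2\rfloor$. For $S\subset[p]$, let $\mathbf x_{i,S}$, $\boldsymbol X_S$ and $\boldsymbol\Sigma_S$ be the corresponding parts of $\mathbf x_i$, the design matrix and $\boldsymbol\Sigma=\mathrm{Cov}(\mathbf x_i)$. Throughout, $\boldsymbol\Sigma_S^{-1}$ means $(\boldsymbol\Sigma_S)^{-1}$. The norm $\|\cdot\|$ is Euclidean, and $\succeq$ is the positive semidefinite order. The model and the number $B$ may depend on $n$.

**One resample:** Draw $m$ indices uniformly from $[n]$ with replacement, independently of the data. Let $w_{bi}$ count the occurrences of $i$ in resample $b$. Apply a selection procedure to the observations with $w_{bi}=0$, and call its output $S^b$. With $S=S^b\cup\{j\}$, put

$$
\widehat\beta_j^{\,b}=\Big\{\Big(\sum_{i=1}^n w_{bi}\mathbf x_{i,S}\mathbf x_{i,S}^{\mathrm T}\Big)^{-1}\sum_{i=1}^n w_{bi}\mathbf x_{i,S}\,y_i\Big\}_j. \tag{2}
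$$

If the matrix is singular, use any fixed convention, such as the Moore–Penrose inverse.

**SPARES:** Draw $B$ independent resamples and set

$$
\widehat\beta_j=\frac1B\sum_{b=1}^B\widehat\beta_j^{\,b}. \tag{3}
$$

## 3. Theoretical Results

### 3.1 *Asymptotic Normality*

The assumptions and their labels are those of Fei et al. (2019). All constants are independent of $n$.

**(A1). Data.** The error $\varepsilon_i$ is independent of $\mathbf x_i$, with mean zero, variance $\sigma^2>0$ and $\mathbf E|\varepsilon_i|^3\le\rho_0$. The vector $\mathbf x_i$ is centered and sub-Gaussian: $\mathbf E\exp(u^{\mathrm T}\mathbf x_i)\le\exp(K^2\|u\|^2/2)$ for all $u$. The eigenvalues of $\boldsymbol\Sigma$ lie in $[c_{\min},c_{\max}]\subset(0,\infty)$.

**(A2). Parameters.** We have $s_0=O(n^{c_1})$ for some $0<c_1\le1$, and $\max_j|\beta_j^0|\le c_\beta$.

**(B3). Selection.** The selected set has size at most a fraction $\eta<1$ of the sample size. It differs from $S_0$ with probability $o(n^{-1-c_2})$, where $c_2>2c_1$.

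Condition (B3) refers to the samples on which selection is run, namely i.i.d. samples from the $n$th model with size between $n/2$ and $n$.

For $j\in[p]$, let $T=S_0\cup\{j\}$ and define

$$
\xi_i=\varepsilon_i(\boldsymbol\Sigma_T^{-1}\mathbf x_{i,T})_j,\qquad
Z_j^0=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad
\sigma_j^2=\sigma^2(\boldsymbol\Sigma_T^{-1})_{jj}.
$$

By (A1), $\sigma^2/c_{\max}\le\sigma_j^2\le\sigma^2/c_{\min}$.

**THEOREM 1:** *Assume (A1), (A2) and (B3), and let $n,B\to\infty$ with $s_0=o(n)$. Suppose that either*

*(i) $B=O(n^{1+c_2})$, or*

*(ii) $\mathbf E(\widehat\beta_j^{\,1}-\beta_j^0)^2=O(n^{c_2})$, with no upper bound on $B$.*

*Then*

$$
\sqrt n(\widehat\beta_j-\beta_j^0)=Z_j^0+\Delta_j,\qquad Z_j^0/\sigma_j\to N(0,1),\qquad \Delta_j=o_p(1). \tag{4}
$$

*In case (i), $\Delta_j=O_p\{B^{-1/2}+\sqrt{(s_0+1)/n}\}$.*

**REMARK 1:** Display (4) is the conclusion of Theorem 2 of Fei et al. (2019). The requirement $s_0=o(n)$ is automatic for every $c_1<1$, and $B$ may diverge arbitrarily slowly. Since $c_2>2c_1$, condition (ii) would follow from a bound $|\widehat\beta_j^{\,b}|\le Cn^{c_1}$. It does not follow from (A1), (A2) and (B3), as Proposition 1(b) shows.

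For unrestricted $B$, one can clip the fits instead of verifying (ii).

**COROLLARY 1:** *Assume (A1), (A2), (B3) and $s_0=o(n)$. If each $\widehat\beta_j^{\,b}$ in (3) is replaced by its projection onto $[-\sqrt n,\sqrt n]$, then (4) holds for every sequence $B\to\infty$.*

Both results are proved in Appendix A.

### 3.2 *Necessity of the Rate Restrictions*

**PROPOSITION 1:** *In each setting below, there are a model and a selection procedure satisfying (A1), (A2) and (B3) for which (4) fails. In both examples, all $B$ matrices in (2) are invertible with probability tending to one.*

*(a) $B=n$ and $s_0=\lfloor\kappa n\rfloor$, for any fixed $0<\kappa\le1/10$.*

*(b) $s_0=1$, any $c_2>0$, and any sequence $B$ with $B/n^{1+c_2}\to\infty$ and $\log B=o(n)$. In this example, $\sqrt n|\widehat\beta_1-\beta_1^0|\to\infty$ in probability.*

**REMARK 2:** Part (a) is the familiar inflation of the least squares variance in proportional dimension. In part (b), $B$ is large enough that some resample suffers a selection error, and the resulting ill-conditioned fits dominate the average. Both examples rule out (4) for any choice of $Z_j^0$ and $\Delta_j$.

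The constructions are in Appendix C.

## 4. Extension to a Subvector of Fixed Dimension

Let $J\subset[p]$ have fixed size $p_1$. Define $\widehat\beta_J^{\,b}$ by taking $S=S^b\cup J$ in (2) and keeping the coordinates in $J$. Let $\widehat\beta_J$ be the average of these vectors, and put $\boldsymbol V=\sigma^2(\boldsymbol\Sigma_{S_0\cup J}^{-1})_J$.

**THEOREM 2:** *Assume (A1), (A2) and (B3), and let $n,B\to\infty$ with $s_0=o(n)$. Suppose that $B=O(n^{1+c_2})$ or $\mathbf E\|\widehat\beta_J^{\,1}-\beta_J^0\|^2=O(n^{c_2})$. Then $\boldsymbol V$ is positive definite and*

$$
\sqrt n(\widehat\beta_J-\beta_J^0)=Z_J+\Delta_J,\qquad \boldsymbol V^{-1/2}Z_J\to N(0,I_{p_1}),\qquad\|\Delta_J\|=o_p(1),
$$

*where $Z_J=n^{-1/2}\sum_i\varepsilon_i(\boldsymbol\Sigma_{S_0\cup J}^{-1}\mathbf x_{i,S_0\cup J})_J$.*

## 5. Conclusion

Under the assumptions of Fei et al. (2019), with $s_0=o(n)$ and $B\to\infty$ at rate $O(n^{1+c_2})$, SPARES is an i.i.d. average up to two errors. On the $\sqrt n$ scale, the Monte Carlo error is $O_p(B^{-1/2})$ and the error from inverting sample covariance matrices is $O_p\{\sqrt{(s_0+1)/n}\}$. Selection enters only through a union bound, so the dependence among the selected models never has to be studied. We have not addressed selection procedures that only screen, or the consistency of the standard error estimator.

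## Appendix A. Proofs of the Theorems

Throughout, $n$ is large and $c,C>0$ are constants independent of $n$ and $B$. Put

$$
d=|T|=o(n),\qquad z_i=\boldsymbol\Sigma_T^{-1/2}\mathbf x_{i,T},\qquad a=\boldsymbol\Sigma_T^{-1/2}e_j,
$$

where $e_j$ is the coordinate vector for $j$. The $z_i$ have identity covariance and a bounded sub-Gaussian constant. Also $\|a\|\le C$ and $\xi_i=\varepsilon_iz_i^{\mathrm T}a$.

For one resample with counts $w=(w_1,\dots,w_n)$, define

$$
G=\frac1m\sum_{i}w_iz_iz_i^{\mathrm T},\qquad G_i=G-\frac{w_i}{m}z_iz_i^{\mathrm T},\qquad \mathcal E=\{G_i\succeq I/20\text{ for all }i\},
$$

$$
L=\frac1m\sum_iw_i\xi_i,\qquad R=\frac1m\sum_iw_i\varepsilon_i\,z_i^{\mathrm T}(G^{-1}-I)a\ \text{ on }\mathcal E,\qquad R=0\ \text{ on }\mathcal E^c.
$$

None of these quantities involves the selection procedure. Lemma 1, proved in Appendix B, gives

$$
\mathbf P(\mathcal E^c)\le e^{-cn},\qquad \mathbf ER^2\le Cd/n^2. \tag{5}
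$$

We write $\mathcal E_b,L_b,R_b$ for the versions belonging to resample $b$.

***Proof of Theorem 1.*** The $\xi_i$ are i.i.d. with mean zero, variance $\sigma_j^2\ge c$ and $\mathbf E|\xi_i|^3\le C$. Lyapunov's theorem gives $Z_j^0/\sigma_j\to N(0,1)$.

Let $A_b=\mathcal E_b\cap\{S^b=S_0\}$. Given the counts, the selection sample is i.i.d. and has size at least $n/2$. Hence (B3) and (5) give

$$
q_n:=\mathbf P(A_b^c)=o(n^{-1-c_2}).
$$

On $A_b$, substituting (1) into (2) yields $\widehat\beta_j^{\,b}-\beta_j^0=L_b+R_b$. With $\bar L=B^{-1}\sum_bL_b$ and $\bar\xi=n^{-1}\sum_i\xi_i$, it follows that

$$
\Delta_j=\sqrt n(\bar L-\bar\xi)+\frac{\sqrt n}{B}\sum_bR_b1_{A_b}+\frac{\sqrt n}{B}\sum_b(\widehat\beta_j^{\,b}-\beta_j^0-L_b)1_{A_b^c}. \tag{6}
$$

*First term.* Given the data, $\bar L$ is the mean of $mB$ independent uniform draws from $\xi_1,\dots,\xi_n$. The first term therefore has mean square at most $n\sigma_j^2/(mB)\le C/B$. The same observation for one resample gives $\mathbf EL_b^2\le\sigma_j^2(1/n+1/m)\le C/n$.

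*Second term.* By Jensen's inequality and (5), its mean square is at most $n\mathbf ER^2\le Cd/n$.

*Third term.* In case (i), it is zero outside an event of probability at most $Bq_n\to0$. In case (ii), Cauchy–Schwarz bounds its mean absolute value by $C(nq_n\,n^{c_2})^{1/2}\to0$.

These three bounds prove (4) and the stated rate. ∎

***Proof of Corollary 1.*** For large $n$ we have $|\beta_j^0|+1\le\sqrt n$, so clipping moves $\widehat\beta_j^{\,b}$ by at most $(\widehat\beta_j^{\,b}-\beta_j^0)^2$. On $A_b$ this equals $(L_b+R_b)^2$, which has mean $O(1/n)$. Clipping on the events $A_b$ thus adds $O_p(n^{-1/2})$ to (6). With clipped fits, the third term of (6) has mean absolute value at most $2nq_n+C\sqrt{q_n}\to0$. ∎

***Proof of Theorem 2.*** Take $T=S_0\cup J$, and replace $e_j$ by any bounded deterministic vector $u$ supported on $J$. The bounds for (6) are unchanged, so $u_J^{\mathrm T}\Delta_J=o_p(1)$. Coordinate vectors give $\|\Delta_J\|=o_p(1)$.

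The eigenvalues of $\boldsymbol V$ lie in $[\sigma^2/c_{\max},\sigma^2/c_{\min}]$. For a fixed unit vector $t$, the choice $u_J=\boldsymbol V^{-1/2}t$ therefore gives $\xi_i$ with variance one and bounded third absolute moment. Lyapunov's theorem and the Cramér–Wold device finish the proof. ∎

## Appendix B. The One-resample Lemma

We use Theorem 5.39 of Vershynin (2012) in the following form. If $z_1,\dots,z_k\in\mathbf R^d$ are independent and sub-Gaussian with $\mathbf Ez_lz_l^{\mathrm T}=I$, then for all $t\ge0$,

$$
\mathbf P\Big\{\lambda_{\min}^{1/2}\Big(\sum_{l=1}^kz_lz_l^{\mathrm T}\Big)<\sqrt k-C\sqrt d-t\Big\}\le2e^{-ct^2}, \tag{7}
$$

where $c$ and $C$ depend only on the sub-Gaussian constant.

**LEMMA 1:** *Under (A1) and $d=o(n)$, the bounds (5) hold for all large $n$.*

***Proof.*** Let $k=\lfloor n/8\rfloor$. The probability that the resample has at most $k$ distinct indices is at most

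$$
\binom nk(k/n)^m\le2^n8^{-m}\le2^{1-m}. \tag{8}
$$

Condition on any $w$ with more than $k$ nonzero entries. Each $mG_i$ then dominates a sum of $k$ independent matrices $z_lz_l^{\mathrm T}$. By (7) with $t=\sqrt k/4$, we have $G_i\succeq\{k/(4m)\}I\succeq I/20$, except with probability $2e^{-cn}$. A union bound over $i$ proves the first claim.

For the second claim, set

$$
v_i=z_i^{\mathrm T}G^{-1}(I-G)a\ \text{ on }\mathcal E,\qquad v_i=0\ \text{ on }\mathcal E^c,\qquad r_i=(I-G_i)a.
$$

The errors are independent of the counts and covariates, so

$$
\mathbf ER^2=\frac{\sigma^2}{m^2}\sum_i\mathbf E(w_i^2v_i^2). \tag{9}
$$

On $\mathcal E$, the Sherman–Morrison identity reads

$$
G^{-1}z_i=\frac{G_i^{-1}z_i}{1+(w_i/m)z_i^{\mathrm T}G_i^{-1}z_i},
$$

and the denominator is at least one. Since $(I-G)a=r_i-(w_i/m)z_iz_i^{\mathrm T}a$, we obtain

$$
|v_i|\le|z_i^{\mathrm T}G_i^{-1}r_i|\,1\{G_i\succeq I/20\}+\frac{20w_i}{m}\|z_i\|^2|z_i^{\mathrm T}a|. \tag{10}
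$$

Expanding $\|z_i\|^2$ into coordinates and applying Hölder's inequality gives

$$
\mathbf E\{\|z_i\|^2(z_i^{\mathrm T}a)^2\}\le Cd,\qquad \mathbf E\{\|z_i\|^4(z_i^{\mathrm T}a)^2\}\le Cd^2. \tag{11}
$$

Given $w$, the vector $z_i$ has identity covariance and is independent of $(G_i,r_i)$. Thus (10) and (11) imply

$$
\mathbf E(v_i^2\mid w)\le C\,\mathbf E(\|r_i\|^2\mid w)+Cw_i^2d^2/m^2.
$$

Because $\sum_lw_l=m$,

$$
r_i=\frac{w_i}{m}a+\frac1m\sum_{l\ne i}w_l(a-z_lz_l^{\mathrm T}a).
$$

Given $w$, the terms of the last sum are independent and centered. By (11), $\mathbf E(\|r_i\|^2\mid w)\le Cdm^{-2}\sum_lw_l^2$. Substituting into (9) and using $(\sum_iw_i^2)^2\le n\sum_iw_i^4$,

$$
\mathbf ER^2\le\frac C{m^4}\,\mathbf E\Big\{d\Big(\sum_iw_i^2\Big)^2+d^2\sum_iw_i^4\Big\}\le\frac{C(dn^2+d^2n)}{m^4}\,\mathbf Ew_1^4\le\frac{Cd}{n^2}.
$$

The last step holds because $d\le n$ and $w_1$ is binomial with mean at most $1/2$. ∎

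## Appendix C. The Counterexamples

***Proof of Proposition 1.*** In both examples take $p=2n$, $j=1$ and standard normal errors. Every selected model will contain $S_0$, depend only on the covariates, and have at most $n/10$ variables. The size condition in (B3) then holds with $\eta=1/5$.

By (8), with probability at least $1-B2^{1-m}\to1$, every resample has more than $n/8$ distinct observations. We work on this event. The covariates will have a density, so all matrices in (2) are almost surely invertible there.

**(a)** Let $\mathbf x_i\sim N(0,I_p)$, and let $\beta^0$ equal one on $S_0=[s_0]$ and zero elsewhere. Let the procedure always return $S_0$. The assumptions hold with $c_1=1$ and any $c_2>2$, and $\sigma_1=1$.

We have $\widehat\beta_1-1=\ell^{\mathrm T}\boldsymbol\varepsilon$, where $\ell$ depends only on the design and the counts, and $\ell^{\mathrm T}\boldsymbol X_{S_0}=e_1^{\mathrm T}$. Let $h$ be the residual from projecting the first column of $\boldsymbol X_{S_0}$ onto its other columns. Then $\ell^{\mathrm T}h=1$ and $\|h\|^2\sim\chi^2_{n-s_0+1}$, so

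$$
n\|\ell\|^2\ge n/\|h\|^2\to1/(1-\kappa)\quad\text{in probability}.
$$

Given the design and the counts, $\ell^{\mathrm T}\boldsymbol\varepsilon\sim N(0,\|\ell\|^2)$. With $\Phi$ the standard normal distribution function,

$$
\limsup_n\mathbf P\{\sqrt n|\widehat\beta_1-1|\le1\}\le2\Phi(\sqrt{1-\kappa})-1<2\Phi(1)-1.
$$

This contradicts (4).

**(b)** *The model.* Let $\beta^0=e_1$ and $s=\lfloor n/10\rfloor$. Independently mark each row with probability $1/20$. Put $t_i=1$ for marked rows and $t_i=\delta_n$ otherwise, where $\delta_n\in(0,1)$ is chosen below. Let

$$
\mathbf x_i=(t_ig_i,h_i),\qquad g_i\sim N(0,I_s),\qquad h_i\sim N(0,I_{p-s}),
$$

with the marks, the $g_i$ and the $h_i$ independent. For every $\delta_n$, (A1) holds with $K=1$ and eigenvalues in $[1/20,1]$. Condition (A2) holds with any $0<c_1<\min(1,c_2/2)$.

*The selection procedure.* Put $\pi_n=(Bn^{1+c_2})^{-1/2}$, so that $\pi_n=o(n^{-1-c_2})$ and $B\pi_n\to\infty$. The procedure computes the fractional part of $\sum_i\Phi(x_{ip})$ over its input sample. It returns $[s]$ if this number is below $\pi_n$, and $\{1\}$ otherwise. The fractional part is uniform on $[0,1)$, so (B3) holds.

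*Some selection is wrong.* Let $M$ count the resamples with $S^b=[s]$, so that $\mathbf EM=B\pi_n$. For two distinct nonempty index sets, the fractional parts are independent. To see this, condition on every summand except one that belongs to just one of the sets. Two resamples leave out the same index set with probability at most $(m/n)^m\le2^{-m}$. Chebyshev's inequality now gives

$$
\mathbf P(M=0)\le\frac{\mathrm{Var}(M)}{(B\pi_n)^2}\le\frac1{B\pi_n}+\frac{2^{-m}}{\pi_n}\to0.
$$

*The wrong model is ill-conditioned.* With probability tending to one, fewer than $s$ rows are marked. On that event there is almost surely a vector $u\in\mathbf R^s$ with $u_1=1$ and $g_i^{\mathrm T}u=0$ for all marked $i$. Take the shortest such vector. Then

$$
\|\boldsymbol X_{[s]}u\|=\delta_n\Big\{\sum_i(g_i^{\mathrm T}u)^2\Big\}^{1/2}.
$$

The sum is finite and does not depend on $\delta_n$. We can therefore fix a deterministic $\delta_n$ so small that $\|\boldsymbol X_{[s]}u\|\le1/B$ with probability tending to one.

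*The wrong fits dominate.* The $M$ wrong fits contribute $\ell^{\mathrm T}\boldsymbol\varepsilon$ to $\widehat\beta_1-1$. Here $\ell$ depends only on the design and the counts, and $\ell^{\mathrm T}\boldsymbol X_{[s]}=(M/B)e_1^{\mathrm T}$. With probability tending to one,

$$
1/B\le M/B=\ell^{\mathrm T}\boldsymbol X_{[s]}u\le\|\ell\|/B.
$$

Thus $\|\ell\|\ge1$, and conditional normality gives $\sqrt n|\ell^{\mathrm T}\boldsymbol\varepsilon|\to\infty$ in probability.

Finally, (5) and $\log B=o(n)$ imply that all the events $\mathcal E_b$ hold with probability tending to one. The remaining fits then contribute at most $B^{-1}\sum_b(|L_b|+|R_b|)=O_p(n^{-1/2})$ in absolute value. Hence $\sqrt n|\widehat\beta_1-1|\to\infty$ in probability. ∎
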